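# Shifting the Branch-and-Bound Frontier in Hybrid MPC: Exponential Slowdown and the Hardness of Predicting It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcucci and Tedrake warm start the mixed-integer programs of hybrid Model Predictive Control (MPC) by shifting the branch-and-bound frontier from one sampling time to the next. In their experiments the frontier stays small and the warm start does not lose to a cold start. This paper shows that neither observation can be made a general guarantee, even with a perfect model.

On a stable two-state plant with horizon $T\ge2$, their implementation (best-first, chronological, no initial incumbent) needs at most $2T+1$ Quadratic Programs (QPs) per step when cold started. When warm started it needs at least $2^{T-1}$ from time $2T$ on. We then allow arbitrary valid bounds, node selection, and choice of fractional variable, with zero tolerance and without cuts, presolve, or merging of leaves. We construct a fixed plant that rests at a horizon-dependent state, so that the same program is solved at every step. A cold start takes $O(1)$ QPs. The warm start takes $O(T)$ QPs for exponentially many steps and, shortly afterwards, more than $2^T$ at every step. Deciding whether such a blow-up ever occurs is PSPACE-hard. For memoryless solvers and a plant at rest, we prove matching upper bounds on this complexity and, up to the constant in the exponent, on the delay.

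## I. Introduction

A hybrid MPC controller solves a Mixed-Integer Quadratic Program (MIQP) at every sampling time, usually by Branch and Bound (B&B). Most of the effort goes into proving optimality, and the proof consists of the leaves of the search tree together with their bounds. Marcucci and Tedrake [1] showed how to carry this proof forward. Leaves that contradict the applied input are dropped, the others are shifted by one stage, and the search resumes from them.

Their evidence is of two kinds. In a limit analysis with a perfect model and an infinite horizon, only the last stage needs to be reoptimized. On a cart-pole benchmark, the frontier has a stable size and the warm start wins even in the worst observed case.

A real-time controller needs guarantees, so we ask how far these findings can be strengthened. Is the warm start never much slower than a cold start? Would tighter bounds or better branching make it so? Failing that, can one check in advance that a given controller is safe from a blow-up? We answer these questions by studying the frontier as a dynamical system, which can evolve even when the plant stands still.

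### A. Related Works

Reusing a B&B tree is an established technique in integer programming [2], [3], with recent work on the bounds that an old tree gives for perturbed data [4]. The growth of an inherited frontier is a known practical concern. In MPC, the alternative of propagating a single branch was proposed in [5]. We are not aware of a published lower bound that separates the shifted frontier of [1] from a cold start.

Exponential lower bounds for one B&B solve go back to Jeroslow [6] and extend to general disjunctions [7], [8]. Other constructions show that a tighter relaxation, or a slight change of branching scores, can enlarge a tree exponentially [9], [10]. In these results the instance is hard for B&B, or a particular rule makes poor choices. In Sections IV-B, V and VI our main instances are easy for every rule that branches on fractional variables, and the loss comes from reuse alone.

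The complexity of B&B can be certified offline by partitioning the state space [11]. That framework includes warm starts from parent to child within a solve. Our results identify an obstacle to extending it across sampling times.

PSPACE-hardness of predicting an optimization algorithm is known for the simplex method [12], [13], and we borrow that viewpoint. We also use three standard tools: the midpoint argument for convex covers, as in [8], the flow formulation of a finite automaton [14], and the local update rule for Turing-machine configurations [15].

### B. Contribution

First, we show that the implementation used in [1] can turn a linear search into complete enumeration (Theorem 1). The plant and its initial state are fixed, the state converges to the origin, and the tolerance is arbitrary.

Second, we show that at zero tolerance no improvement of the bounds or of the branching removes the slowdown. On one plant, three QPs solve each MIQP, while any sequence of convex covers obtained by shifting and refining needs $2^T$ sets (Theorem 2). With one binary input this is the number of all assignments.

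Our main result is that the frontier can execute an arbitrary finite-alphabet recurrence with delays $1$ and $T-1$, and explode permanently when the recurrence stops (Theorem 3). This holds for every zero-tolerance implementation that branches on fractional variables. It yields an exponentially delayed blow-up (Corollary 2) and PSPACE-hardness of prediction (Theorem 4).

The plants in Theorems 2–4 are synthetic, their relaxations are deliberately not tight, and they rest at nonzero states that depend on $T$. All results concern B&B as defined in [1], without cuts, presolve, or merging of leaves. They do not dispute the measurements reported there.

### C. Article Organization

Section II recalls the algorithm. Sections III and IV prove the two slowdowns. Section V presents the simulation theorem, and Section VI derives its consequences. Section VII gives upper bounds, and Section VIII concludes. Two proofs are deferred to the appendices.

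### D. Notation

We write $|x|$ for the Euclidean norm, $|\mathcal S|$ for cardinality, and $A'$ for the transpose. Absolute time is $\tau$, and $t$ is the stage within the horizon. Two sets *meet* if they intersect.

## II. Hybrid MPC with a Shifted Frontier

This section fixes the problem and the class of solvers, following [1].

### A. The Control Problem

The plant is a mixed logical dynamical system [16],
$$x_{\tau+1}=Ax_\tau+Bu_\tau+e_\tau,\qquad (x_\tau,u_\tau)\in\mathcal D .$$
Here $\mathcal D$ is a polyhedron containing the origin, and $e_\tau$ is the model error. A subvector $v_\tau$ of $u_\tau$ must lie in $\{0,1\}^m$. At time $\tau$, problem $\mathbf P_\tau$ minimizes
$$\sum_{t=0}^{T}|Qx_{t|\tau}|^2+\sum_{t=0}^{T-1}|Ru_{t|\tau}|^2$$
over the error-free trajectories from $x_{0|\tau}=x_\tau$ that satisfy the constraints for $t=0,\dots,T-1$. Its optimal value is $\theta_\tau$. The first input of the returned solution is applied.

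For a convex set $\mathcal V\subseteq[0,1]^{Tm}$, let $\theta_\tau(\mathcal V)$ be the optimal value when the binary constraints are replaced by $(v_{t|\tau})_{t=0}^{T-1}\in\mathcal V$.

An *interval* is a nonempty face of $[0,1]^{Tm}$, so each variable is either fixed or free. It is a product of $T$ *slots*, one per stage. It is a *prefix* if its fixed variables form an initial segment of the chronological order (by stage, then by index). A *cover* is a family of disjoint intervals whose union contains $\{0,1\}^{Tm}$.

### B. Branch and Bound

The solver holds a cover, a lower bound $\underline\theta(\mathcal V)\le\theta_\tau(\mathcal V)$ for each interval, and an upper bound $\bar\theta$. The latter is the cost of a known feasible point, the *incumbent*, or is infinite. Given a tolerance $\varepsilon\ge0$, the solver selects an interval with $\underline\theta(\mathcal V)<\bar\theta-\varepsilon$, solves its QP, and sets $\underline\theta(\mathcal V):=\theta_\tau(\mathcal V)$. It then takes the first applicable action.

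1. If $\theta_\tau(\mathcal V)\ge\bar\theta-\varepsilon$, the interval is left as it is.
2. If the solution is binary, it becomes the incumbent.
3. The interval is *split* on a variable that is fractional in the solution. Both children receive lower bounds of at least $\theta_\tau(\mathcal V)$.

The solve ends when no interval can be selected. An *implementation* is any way of choosing the intervals, the fractional variables, the valid lower bounds, and the initial incumbent. Exact bounds supplied for free are allowed.

No interval is selected twice in one solve. Hence, if a solve starts with $N$ intervals and makes $b$ splits, it ends with $N+b$ intervals, and
$$b\le\text{number of QPs}\le N+2b. \tag{1}$$

### C. The Warm Start

A *cold start* begins with the whole cube as its only interval. The *warm start* does so at $\tau=0$. After $v_\tau$ is applied, it replaces each interval $\mathcal V$ of the final cover by its *shift*
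$$\{(w_1,\dots,w_{T-1})\mid (v_\tau,w_1,\dots,w_{T-1})\in\mathcal V\}\times[0,1]^m. \tag{2}$$
Empty shifts are discarded, and the others form the next initial cover.

The *reference implementation* is that of [1, Section IX-C]. It selects an interval of least lower bound, branches chronologically, and starts with $\bar\theta=\infty$. Its initial bounds come from the shifted multipliers of [1, Lemma 1].

We need one property of these bounds. In the Lagrangian of [1], the terminal cost appears as $|z|^2+\rho'(Qx_{T|\tau}-z)$, and the shift sets $\rho=0$. The same multipliers therefore give the same dual value when the terminal cost is deleted. By weak duality, for each inherited interval,
$$\underline\theta(\mathcal V)\le\text{optimal value on }\mathcal V\text{ without the term }|Qx_{T|\tau}|^2. \tag{3}$$

## III. Slowdown of the Reference Implementation

We begin with a plant in which a decaying load $y$ must be supplied by one of two sources. A second state $z$ decays more slowly. With $x=(y,z)$ and $u=(w_1,w_2,v)$, let
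$$y_{\tau+1}=y_\tau/4,\qquad z_{\tau+1}=z_\tau/2,$$
$$\mathcal D=\{w_1+w_2=y,\ \ 0\le w_1\le1-v,\ \ 0\le w_2\le v\}.$$
We take $Q=I$, $|Ru|^2=w_1^2+4w_2^2$, $x_0=(1,1)$, and no model error.

**Theorem 1.** *Consider the reference implementation on this plant, with any $T\ge2$ and $\varepsilon\ge0$. A cold start solves at most $2T+1$ QPs at each time. At each time $\tau\ge2T$, the warm start solves at least $2^{T-1}$ QPs and returns all $2^T$ binary assignments as separate intervals.*

*Proof.* The state does not depend on the input, and $y_s=4^{-s}$, $z_s=2^{-s}$. With load $y\in(0,1]$, the least input cost of a stage is $y^2$ if $v=0$ and $4y^2$ if $v=1$. If $v$ is free it is $4y^2/5$, attained only at $w=(4y/5,\,y/5)$, which forces $0<v<1$. Thus every free variable is fractional, and all intervals are prefixes. We write $[p]$ for the prefix given by a binary word $p$.

The optimal word is $0^T$. If $p$ has its first one at stage $k$, then
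$$\theta_\tau([p])-\theta_\tau\ge 3y_{\tau+k}^2-\tfrac15\sum_{t>k}y_{\tau+t}^2>0 .$$
The interval containing $0^T$ has a bound of at most $\theta_\tau$, so an interval with a larger bound is never selected. Hence the children of such a $[p]$ are not selected in the solve that creates them. A cold start can therefore solve only $[0^k]$ for $0\le k\le T$ and $[0^k1]$ for $0\le k<T$. This proves the first claim.

In a warm start, every initial interval has its last variable free. The solve must find an incumbent, and this comes from a singleton created in the same solve. By the previous paragraph, the parent of that singleton is $[0^{T-1}]$. So the applied binary input is always zero, and every final cover contains $[0^T]$ and $[0^{T-1}1]$.

Next, any two intervals satisfy
$$\theta_\tau(\mathcal V)-\theta_\tau(\mathcal U)\le\tfrac{16}{5}\sum_{t\ge0}16^{-\tau-t}<4^{1-2\tau}.$$
By (3), an inherited bound is at most $\theta_\tau(\mathcal V)-4^{-\tau-T}$. For $\tau\ge T+1$ we have $4^{1-2\tau}\le4^{-\tau-T}$. Every inherited bound is then smaller than the value of every interval, and hence smaller than the bound of every new child. The solver thus selects all inherited intervals first. None of them yields an incumbent, so each is split.

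We claim that, for $1\le j\le T$, the final cover at time $T+j-1$ contains $[0^{T-j}p]$ for all $p\in\{0,1\}^j$. The case $j=1$ was shown above. If $j<T$, these intervals shift to $[0^{T-j-1}p]$, and each of those is split at time $T+j$. This gives the case $j+1$.

At time $2T-1$ the cover therefore consists of all singletons. From then on, each solve inherits the $2^{T-1}$ prefixes of length $T-1$ and splits all of them. ∎

For the horizon $T=20$ used in [1], the two counts are $41$ and $524{,}288$. There is no conflict with [1, Theorems 2 and 3], which are limit statements and use the shifted optimal solution as an incumbent. Indeed, the mechanism above relies on the absence of an incumbent. The next section removes this dependence.

## IV. Slowdown of Every Implementation

We now construct plants on which the solver has no influence on the final cover. In Sections IV–VI we let $\varepsilon=0$ and $T\ge4$.

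### A. Plants with Prescribed Relaxations

A *label* is a product of $m$ factors, each equal to $\{0\}$, $\{1/2\}$, $\{1\}$, or $[0,1]$. A *pattern* is a box
$$\alpha\times\beta^{\,T-3}\times\gamma\times\delta\subseteq[0,1]^{Tm},$$
specified by four labels that do not depend on $T$. We require that $\alpha,\beta,\gamma$ have no factor $\{1/2\}$ and that $\delta$ has exactly one. The corresponding variable is the *pivot* of the pattern. A *ranking* is an ordered list of some of the given patterns, which are then called *enabled*.

**Lemma 1.** *Given $K$ patterns, there is a plant with $m$ binary inputs and $O(K)$ states and continuous inputs, independent of $T$, with the following property for $Q=I$ and $R=I$. For each $T\ge4$ and each ranking there is a state, with integer entries of size $O(KmT^2)$, at which:*

1. *The MIQP has a unique optimal solution. Its binaries are zero and it keeps the state constant.*
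2. *If an interval meets no enabled pattern, its QP has a unique solution, which is binary.*
3. *If an interval meets an enabled pattern, its QP has a unique solution. The only fractional variable is the pivot of the first pattern in the ranking that the interval meets.*
4. *Every convex set $\mathcal V$ that meets an enabled pattern has $\theta_\tau(\mathcal V)<\theta_\tau$.*

*The plant and the state are computable in time polynomial in $K$, $m$, and $T$.*

*Proof.* See Appendix A. ∎

These QPs are strictly convex. The ranking is stored in a constant part of the state, which acts as a set point. The proof also allows each entry of this part to be perturbed by up to one, so nothing below depends on ties in the QPs.

**Corollary 1.** *At such a state, every implementation splits exactly those intervals it encounters that meet an enabled pattern. Each is split on the pivot of the first pattern it meets.*

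*Proof.* If $\mathcal V$ meets an enabled pattern, then $\underline\theta(\mathcal V)\le\theta_\tau(\mathcal V)<\theta_\tau\le\bar\theta$. The solve cannot end before $\mathcal V$ is selected, and $\mathcal V$ is then split on its only fractional variable. Any other interval has a binary solution and is not split. ∎

### B. From Three Subproblems to Complete Enumeration

Apply Lemma 1 with $m=1$ to the single pattern $[0,1]^{T-1}\times\{1/2\}$. Start from the state that enables it, and let the model be perfect.

**Theorem 2.** *On this plant, every implementation solves at most three QPs when cold started. When warm started, it solves at least $2^{T-1}$ QPs at each time $\tau\ge T-1$.*

*More generally, let $\mathscr C_0,\mathscr C_1,\dots$ be families of convex subsets of $[0,1]^T$, each covering $\{0,1\}^T$. Suppose that $\theta_\tau(\mathcal V)\ge\theta_\tau$ for all $\mathcal V\in\mathscr C_\tau$, and that each member of $\mathscr C_{\tau+1}$ lies in the shift (2) of a member of $\mathscr C_\tau$. Then $|\mathscr C_\tau|\ge2^T$ for all $\tau\ge T-1$.*

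*Proof.* By Corollary 1, an interval is split exactly when its last variable is free, and it is split on that variable. A cold start thus makes one split. A warm start splits every inherited interval once, so it makes $2^{\min(\tau,T-1)}$ splits at time $\tau$.

For the second claim, suppose that a member of $\mathscr C_\tau$ contains two binary words that differ at stage $t$. Going back $T-1-t\le\tau$ steps through (2), we find a member of an earlier family that contains two binary words differing at the last stage. It contains their midpoint, which lies in the pattern. This contradicts item 4 of Lemma 1. So each member of $\mathscr C_\tau$ contains at most one binary word. ∎

The second claim covers branching on variables that are already binary, general disjunctions, and advance knowledge of future problems. If ties are acceptable, it also holds along a convergent trajectory.

**Example 1.** Let $y_{\tau+1}=y_\tau/2-w_\tau$ and $z_{\tau+1}=w_\tau$, with constraints $z\le0$ and $0\le w\le\min(v,1-v)$. Take $Q=I$, input cost $w^2$, and $x_0=(1,0)$.

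Binary inputs force $w=0$, so $x_\tau=(2^{-\tau},0)$. In a relaxation, the constraint $z\le0$ forces $w=0$ at all stages but the last. The two intervals obtained by fixing the last binary therefore prove optimality.

If the last binary equals $1/2$, a small $w>0$ at that stage is feasible and lowers the cost. The midpoint argument then gives $|\mathscr C_\tau|\ge2^T$ for $\tau\ge T-1$. At zero tolerance, no finite horizon brings this plant close to the limit behavior described in [1, Section VII].

## V. Computation in the Frontier

The blow-ups above appear within $2T$ steps, so a short simulation would reveal them. One might expect this in general, since every split leaves the horizon after $T$ steps. However, old splits determine which variables are fractional, and hence which splits come next. This section programs that feedback.

### A. Construction

Let $\Sigma$ be a finite alphabet with a blank symbol $\square$ and a stop symbol $\bot$. Let $\varphi:\Sigma^2\to\Sigma$ satisfy $\varphi(a,\bot)=\bot$ for all $a$.

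We use $m=|\Sigma|+1$ binary inputs: a *symbol variable* $v^a$ for each $a\in\Sigma$, and one *spare variable*. A slot will store $a$ by having $v^a$ fixed to zero and its other symbol variables free. The labels are as follows.

| Label | Symbol variables | Spare variable |
|---|---|---|
| $O$ | all $0$ | free |
| $L(a)$ | $v^a=0$, the others $1$ | free |
| $H(a)$ | $v^a=1/2$, the others $1$ | free |
| $H_*$ | all $1$ | $1/2$ |

A slot that stores $a$ meets $L(b)$ if and only if $b=a$. A slot with no fixed symbol variable meets every $L(b)$. For $a,b\in\Sigma$, define the patterns
$$\begin{aligned}
\mathrm{step}(a,b)&:=L(a)\times O^{T-3}\times L(b)\times H(\varphi(a,b)),\\
\mathrm{trigger}&:=O\times O^{T-3}\times L(\bot)\times H_*,\\
\mathrm{load}(a)&:=O\times O^{T-3}\times O\times H(a).
\end{aligned}$$
Lemma 1 gives a plant that depends only on $\varphi$.

Order $\Sigma$ with $\square$ first. Sort the patterns $\mathrm{step}(a,b)$ by $b$ and then by $a$, and insert the trigger immediately after those with $b=\square$. Let $\hat x$ be the state for this ranking. Let $x^a$ be the state that enables only $\mathrm{load}(a)$.

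Consider any sequence of states $x_\tau\in\{\hat x\}\cup\{x^a\mid a\in\Sigma\}$. By Lemma 1, it is the closed-loop trajectory for the errors $e_\tau=x_{\tau+1}-x_\tau$. Define $a_\tau:=\square$ for $\tau<0$ and, for $\tau\ge0$,
$$a_\tau:=\begin{cases}a&\text{if }x_\tau=x^a,\\ \varphi(a_{\tau-T+1},a_{\tau-1})&\text{if }x_\tau=\hat x.\end{cases} \tag{4}$$
Let $\tau_\bot$ be the first time at which $a_\tau=\bot$, or $\infty$ if there is none.

### B. The Simulation Theorem

**Theorem 3.** *Let $T\ge4$ and $\varepsilon=0$, and suppose that $x_\tau=\hat x$ for all $\tau>\tau_\bot$. Every implementation behaves as follows.*

1. *A cold start solves fewer than $4m$ QPs at each time.*
2. *For $\tau\le\tau_\bot$, the warm start makes at most $16m^3$ splits. The size of its cover and its number of QPs are at most $16m^3T$.*
3. *For $\tau\ge\tau_\bot+T$, all three of these quantities exceed $2^T$.*

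*Proof.* We use Corollary 1 throughout.

*Growth within one solve.* All pivots lie in the last slot, where every pattern has all symbol variables positive. A child in which one of these is fixed to zero is therefore not split again in the same solve. The spare variable is split on at most once along a branch.

Hence the intervals that are split, starting from one initial interval, form a path that forks at most once. There are at most $2(m-1)+1$ of them, so one initial interval yields at most $2m$ final intervals. With (1), this proves item 1.

*Main intervals.* Call an interval *main* if none of its symbol variables is fixed to one. A variable fixed to one remains so until it reaches slot $0$. The interval is then discarded, since the applied binaries are zero. So main intervals descend only from main intervals.

We prove the following by induction on $\tau$. In each main interval of the final cover at time $\tau$, slot $t$ stores $a_{\tau-T+1+t}$ if this index is nonnegative, and has no fixed symbol variable otherwise.

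Let $\mathcal V$ be a main interval of the initial cover at time $\tau$. Its slots $0,\dots,T-2$ have the stated form, by induction or because $\tau=0$. Its last slot is free, and all its slots meet $O$.

If $x_\tau=x^a$, then $\mathcal V$ meets $\mathrm{load}(a)$ and is split on $v^{a_\tau}$. Suppose that $x_\tau=\hat x$. Since $\square$ is sorted first, the first step pattern that $\mathcal V$ meets is $\mathrm{step}(a_{\tau-T+1},a_{\tau-1})$, whose pivot is $v^{a_\tau}$. There are three cases for the trigger.

- If $a_{\tau-1}=\square$, the trigger comes later in the ranking than this pattern.
- If $a_{\tau-1}\notin\{\square,\bot\}$, then $\mathcal V$ does not meet the trigger.
- If $a_{\tau-1}=\bot$, the trigger comes first and $\mathcal V$ is split on the spare variable. Both children miss the trigger and meet the same step patterns as $\mathcal V$.

Thus $\mathcal V$, or in the last case each of its two children, is split on $v^{a_\tau}$. The child with $v^{a_\tau}=0$ is main, is not split further, and stores $a_\tau$ in its last slot. The other child is not main. This completes the induction.

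*Before the stop symbol.* For $\tau\le\tau_\bot$, the third case has not occurred. There is exactly one main interval, and its spare variables are all free.

Every other interval descends from the child with $v^{a_\sigma}=1$ that was split off the main interval at some time $\sigma$. Call these descendants *family $\sigma$*. At time $\tau$ they have this variable fixed to one in slot $T-1-(\tau-\sigma)$, and they are discarded after time $\sigma+T-1$.

Every pattern has label $O$ in slots $1,\dots,T-3$. Family $\sigma$ can therefore be split only at the times $\sigma$, $\sigma+1$, and $\sigma+T-1$. Its size never exceeds $(2m-1)(2m)^2<8m^3$. At most $T$ families coexist, so the cover has at most $8m^3T$ intervals. The number of splits at one time is at most $2m+(2m)^2+(2m)^3\le16m^3$. With (1), this proves item 2.

*After the stop symbol.* For $\tau>\tau_\bot$ we have $a_{\tau-1}=\bot$, so the third case applies to every main interval. At time $\tau_\bot+j$, the main intervals of the final cover realize all assignments of the spare variables in the last $\min(j,T)$ slots.

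For $j\ge T$, the initial cover thus has $2^{T-1}$ main intervals. Each causes at least three splits, which proves item 3. ∎

**Example 2.** Let $\Sigma=\{\square,\bot\}$ and $\varphi(a,b)=b$. If the plant stays at $\hat x$, the warm start needs $O(T)$ QPs per step forever. Now let model errors move it to $x^\bot$ for a single sampling time and then back. All later MIQPs are the same as in the undisturbed run. Yet, from $T$ steps after the excursion, each of them costs more than $2^T$ QPs.

## VI. Delay and Prediction of the Blow-Up

We draw two consequences of Theorem 3. The first limits what can be learned by simulating a controller, and the second applies to any method of analysis.

### A. Exponential Delay

**Corollary 2.** *There is a fixed plant with seven binary inputs, $Q=I$ and $R=I$, with the following property. For each $T\ge4$ there is a state at which the error-free closed loop rests and, for every implementation with $\varepsilon=0$:*

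1. *A cold start solves at most $27$ QPs.*
2. *The warm start makes $O(1)$ splits and solves $O(T)$ QPs at each time up to $\tau_\bot=(T-1)(2^{T-2}+1)$.*
3. *The warm start solves more than $2^T$ QPs at each time from $\tau_\bot+T$ on.*

*Proof.* We let (4) run a binary counter, with $x_\tau=\hat x$ for all $\tau$. Take $\Sigma=\{\square,\bot,\sharp,0,1,\hat0\}$, where $\hat0$ is a zero digit that passes on a carry. Set $\varphi(a,b)=\bot$ if $a$ or $b$ is $\bot$. The other values are as follows.

| $a$ | $\varphi(a,b)$ |
|---|---|
| $\square$ | $\sharp$ if $b=\square$, otherwise $0$ |
| $\sharp$ | $\bot$ if $b=\hat0$, otherwise $\sharp$ |
| $0$ or $\hat0$ | $1$ if $b\in\{\sharp,\hat0\}$, otherwise $0$ |
| $1$ | $\hat0$ if $b\in\{\sharp,\hat0\}$, otherwise $1$ |

Write $a_0,a_1,\dots$ in rows of length $T-1$. Each symbol is computed from the one above it and the one before it. Row $0$ is $\sharp\,0^{T-2}$. The rules add one to the digits of the previous row, least significant digit first. For example, $T=4$ gives the rows $\sharp00$, $\sharp10$, $\sharp\hat01$, $\sharp11$, $\sharp\hat0\hat0$.

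The first row that ends in $\hat0$ is row $2^{T-2}$, where the counter overflows. The next symbol is the first $\bot$, and its index is $(T-1)(2^{T-2}+1)$. Now apply Theorem 3 with $m=7$. ∎

With $T=20$ and the $50$ ms sampling time of [1], the quiet phase lasts about $69$ hours. The state, the MIQP, and its solution never change.

### B. Hardness of Prediction

An instance of the *budget problem* consists of a plant with its weights, a horizon and a budget written in unary, an initial state, and a finite list of model errors. All later errors are zero. The question is whether the cover of the warm-started solver ever has more intervals than the budget.

**Theorem 4.** *For every implementation with $\varepsilon=0$, the budget problem is PSPACE-hard under each of the following restrictions, taken separately.*

1. *The plant and its weights are fixed, and the state is constant from time $T$ on.*
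2. *The model is perfect and the state is constant from time $0$ on.*

*The same holds if the budget limits the number of QPs per step. On the instances used, a cold start always solves fewer than $4m$ QPs. The warm start either solves at most $16m^3T$ at every step, or more than $2^T$ at every sufficiently late step.*

*Proof.* See Appendix B. ∎

Hybrid systems have hard reachability problems, and MIQPs are hard to solve. Neither fact plays a role here, since the trajectory is known in advance and every MIQP is easy.

## VII. Upper Bounds

We first show that the results of Section VI are essentially the strongest possible for a natural class of solvers. We then give a sufficient condition that excludes the slowdown.

### A. Memoryless Solvers

Call a solver *memoryless* if, for a given MIQP, the interval alone determines whether it is split and on which variable. By Corollary 1, every implementation is memoryless at the states of Lemma 1.

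For an example on general plants, let $R$ be nonsingular and $\varepsilon=0$, start from an optimal incumbent, and branch on the first fractional variable. This solver splits $\mathcal V$ exactly when $\theta_\tau(\mathcal V)<\theta_\tau$. For rational data its decisions take polynomial space, since convex QPs are solvable in polynomial time [17] and $\theta_\tau$ can be found by enumeration.

**Proposition 1.** *Suppose that the state and the applied binary input $\hat v$ are constant and that the solver is memoryless. Then every final cover that ever occurs has occurred before time $2^{Tm}+T$. If the solver's decisions take polynomial space, the budget problem for these instances is in PSPACE.*

*Proof.* Let $\mathcal S_\tau$ be the interval of the final cover at time $\tau$ that contains $(\hat v,\dots,\hat v)$. Its shift contains the same point, so $\mathcal S_{\tau+1}$ is a function of $\mathcal S_\tau$. Only $2^{Tm}$ intervals contain this point. Hence every value of $\mathcal S_\tau$ occurs for some $\tau<2^{Tm}$.

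An interval has descendants after $T$ shifts only if each of its slots contains $\hat v$. So the entire final cover at time $\tau+T$ descends from $\mathcal S_\tau$ and is a function of it. This proves the first claim.

For the second, iterate $\mathcal S_\tau$ with a counter of $Tm$ bits. For each value, count its descendants $T$ steps later by depth-first search. The search has depth $O(T^2m)$ and takes polynomial space. The first $T$ covers are counted in the same way, starting from the whole cube. ∎

For such solvers, the second case of Theorem 4 is therefore PSPACE-complete. For a fixed plant, the delay in Corollary 2 is optimal up to the constant in the exponent.

### B. A Safeguard

Consider a modified solver that obeys two rules.

- It always splits on the first free variable in chronological order, whether or not that variable is fractional.
- It splits $\mathcal V$ only if $\theta_\tau(\mathcal V)\le\theta_\tau$.

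Best-first search can enforce the second rule without knowing $\theta_\tau$. It returns a solved interval to the queue with its exact value, and splits it only when it is selected again.

Let $n_\tau$ be the number of prefixes, other than singletons, with $\theta_\tau(\mathcal V)\le\theta_\tau$, and let $n_\tau=0$ for $\tau<0$. Apart from ties, these are the intervals that an exact cold start obeying the first rule must split.

**Proposition 2.** *For any model errors that keep the MIQPs feasible, the modified warm start solves at most $1+2\sum_{\sigma=\tau-T+1}^{\tau}n_\sigma$ QPs at time $\tau$.*

*Proof.* All intervals are prefixes, so at most $n_\sigma$ splits are made at time $\sigma$. View the cover as the leaves of a binary decision tree. The shift replaces each node that tests a variable of slot $0$ by its subtree consistent with the applied input. A node created at time $\sigma$ is thus gone at time $\sigma+T$. The final cover at time $\tau$ has at most $1+\sum_{\sigma=\tau-T+1}^{\tau}n_\sigma$ intervals, and (1) gives the claim. ∎

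The solver in Theorem 1 obeys only the first rule. The solvers in Theorems 2–4 obey only the second when given an optimal incumbent. The safeguard has a price: on the plant of Theorem 2, the first rule makes the cold start exponential too.

## VIII. Conclusions

Shifting the B&B frontier can raise the work per step from linear, or even constant, to complete enumeration. At zero tolerance, exact lower bounds and an optimal incumbent do not prevent this. The loss comes from refining the inherited cover without ever coarsening it.

When the solver branches on fractional variables, the frontier also keeps information long after the splits that encoded it have left the horizon. Its size can then explode after an exponential delay, and predicting this is PSPACE-hard even for a plant at rest. A general guarantee relative to the best cold start therefore requires an ingredient beyond those of [1], such as merging leaves or restarting. We do not know whether the delay and the hardness also occur for closed loops that converge to the origin.

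## Appendix A: Proof of Lemma 1

We build a plant whose relaxations are shortest-path problems with a small quadratic term.

*The graph.* Let pattern $k$ have labels $\alpha_k,\beta_k,\gamma_k,\delta_k$, and let $N:=K+1$. Give the enabled patterns distinct numbers $r_k\in\{1,\dots,K\}$, decreasing along the ranking. Set $r_k:=-1$ for the others. The graph has vertices $o$, $z$, and $i_k,j_k$ for each $k$, with the following edges.

| Edge $g$ | Label | Price $\pi_g$ |
|---|---|---|
| $o\to o$ | $[0,1]^m$ | $0$ |
| $o\to i_k$ | $\alpha_k$ | $NT$ |
| $i_k\to i_k$ | $\beta_k$ | $-N$ |
| $i_k\to j_k$ | $\gamma_k$ | $0$ |
| $j_k\to z$ | $\delta_k$ | $-3N-r_k$ |

A *walk* has $T$ edges and starts at $o$. Its *box* is the product of its labels. The *rest walk* $W_0$ stays at $o$, has price zero, and has the whole cube as its box.

Any other walk enters some $i_k$ and makes $l$ loops there. If it does not reach $z$, then $l\le T-1$ and its price is $N(T-l)\ge1$. If it reaches $z$, then $l\le T-3$ and its price is $N(T-3-l)-r_k$. This is at least one unless $l=T-3$ and pattern $k$ is enabled. In that case the price is $-r_k$ and the box is pattern $k$.

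Among the walks whose boxes meet an interval $\mathcal V$, there is therefore a unique cheapest one, $W^*$, by a margin of at least one. It is the walk of the first enabled pattern that $\mathcal V$ meets, or $W_0$ if there is none.

*The plant.* Let $x=(p,c)$ and $u=(f,w,v)$, where $p$ is indexed by the vertices and $c,f,w$ by the edges. The next value of $p_n$ is the sum of $f_g$ over the edges entering vertex $n$, and $c$ is constant. Write the label of $g$ as $[\underline\ell_g,\bar\ell_g]$. The set $\mathcal D$ is given by
$$f\ge0,\qquad \sum_{g\text{ leaving }n}f_g=p_n\ \text{ for all }n,\qquad \sum_g f_g\underline\ell_g\le v\le\sum_g f_g\bar\ell_g,\qquad w=f+c .$$
This polyhedron contains the origin. The plant depends on neither $T$ nor the ranking.

For the state, let $p$ be the indicator of $o$ and let $c:=\Lambda\pi$, with $\Lambda:=(m+6)T$. We will only use $|c_g-\Lambda\pi_g|\le1$ for all $g$.

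*The cost.* After eliminating $w$, the objective at $\xi=(p,f,v)$ is
$$J(\xi)=(2T+1)|c|^2+2\sum_{t<T}c'f_t+q(\xi),$$
where
$$q(\xi):=\sum_{t\le T}|p_t|^2+\sum_{t<T}\left(2|f_t|^2+|v_t|^2\right).$$
At feasible points, $p_t$ and $f_t$ are probability vectors, so $0\le q\le M:=(m+3)T+1$. Let $c(W)$ be the sum of $c_g$ along a walk $W$. If $W$ has a higher price than $\tilde W$, then
$$c(W)-c(\tilde W)\ge\Lambda-2T>M. \tag{5}$$

*The relaxations.* Call $\xi$ *pure* if $(p,f)$ is the indicator of a walk and $v$ lies in the box of that walk. Pure points satisfy the dynamics and the constraints $\mathcal D$.

Conversely, let $\xi$ be feasible for an interval $\mathcal V$. Its flow in the time-expanded graph is a convex combination of walks, with weights $\lambda_W>0$. The bounds on $v$ then give $v=\sum_W\lambda_Wv^W$, with each $v^W$ in the box of $W$. Since $\mathcal V$ is a face of the cube, each $v^W$ lies in $\mathcal V$. The feasible set is thus the convex hull of the pure points with $v\in\mathcal V$.

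Let $\xi^*$ be the pure point given by $W^*$ and the coordinatewise least point $v^*$ in the intersection of its box with $\mathcal V$. For a feasible pure point $\xi$ with walk $W$,
$$\nabla J(\xi^*)'(\xi-\xi^*)=2\big(c(W)-c(W^*)\big)+\nabla q(\xi^*)'(\xi-\xi^*).$$
If $W=W^*$, this equals $2(v^*)'(v-v^*)\ge0$. Otherwise it is positive by (5), because $\nabla q(\xi^*)'\xi\ge0$ and $\nabla q(\xi^*)'\xi^*=2q(\xi^*)\le2M$.

By strict convexity, $\xi^*$ is the unique minimizer. The entries of $v^*$ are binary, except for the pivot when $W^*\ne W_0$. This proves items 2 and 3.

A binary singleton $\{v\}$ meets no pattern, so its value is
$$(2T+1)|c|^2+2c(W_0)+3T+1+|v|^2 .$$
This is least only at $v=0$, and the rest walk keeps the state constant. Item 1 follows.

Finally, each point of an enabled pattern gives a pure point whose walk has negative price. By (5), its cost is less than $(2T+1)|c|^2+2c(W_0)-2M+M<\theta_\tau$. This proves item 4. ∎

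## Appendix B: Proof of Theorem 4

Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Assume that its initial state is not accepting and that halting configurations repeat forever. Given an input, choose $T$ polynomial in its length and large enough that the machine stays within $T-1$ cells.

Write each configuration as a separator $\sharp$ followed by $T-1$ cells. A cell records its tape symbol and, if the head is on it, the state of the machine. Let $\Gamma$ be the resulting alphabet. Let $b_0,b_1,\dots$ be the concatenation of the successive configurations, with $b_\tau:=\sharp$ for $\tau<0$.

A cell is updated from itself and its two neighbors. So there is a map $\psi:\Gamma^3\to\Gamma$, depending only on the machine and satisfying $\psi(\cdot,\sharp,\cdot)=\sharp$, such that
$$b_\tau=\psi(b_{\tau-T-1},b_{\tau-T},b_{\tau-T+1}),\qquad\tau\ge T .$$
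Let $s_\tau:=(b_\tau,b_{\tau-T+1},b_{\tau-T})$, and define on pairs of triples
$$\varphi\big((p,\cdot,\cdot),(\cdot,q,r)\big):=(\psi(r,q,p),\,p,\,q).$$
Then $s_\tau=\varphi(s_{\tau-T+1},s_{\tau-1})$ for $\tau\ge T$.

Let $\Sigma:=\Gamma^3\cup\{\square,\bot\}$. Change the value of $\varphi$ to $\bot$ whenever $\psi(r,q,p)$ records the accepting state. Set $\varphi(\cdot,\bot):=\bot$, and let all remaining values be $\square$.

For the first case, take the plant of Section V for this $\varphi$. It does not depend on the input. Choose the initial state and the errors so that $x_\tau=x^{s_\tau}$ for $\tau<T$ and $x_\tau=\hat x$ afterwards. Then (4) gives $a_\tau=s_\tau$ until the machine accepts. Hence $\tau_\bot\ge T$, and $\tau_\bot$ is finite if and only if the machine accepts.

For the second case, add $T$ new symbols $s'_0,\dots,s'_{T-1}$. Set $\varphi(\square,\square):=s'_0$, and $\varphi(a,s'_i):=s'_{i+1}$ for all $a$ and all $i<T-1$. In every other evaluation, treat $s'_i$ as $s_i$. With $x_\tau=\hat x$ at all times, (4) first produces $s'_0,\dots,s'_{T-1}$ and then continues as before. Here $m=O(T)$, and there are $O(T^2)$ patterns.

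In both cases Lemma 1 constructs the instance in polynomial time. Take the budget $16m^3T$, with $T$ large enough that this is below $2^T$. By Theorem 3, the cover size exceeds the budget at some time if and only if the machine accepts, and so does the number of QPs. The remaining claims are those of Theorem 3. ∎
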